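# From convergent objectives to convergent samplers: Sharp rates for diffusion samplers trained in discrete time

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers are defined in continuous time but trained on a grid. Berner et al. showed that, for fixed smooth drifts, the discrete training objectives have continuous-time limits. We determine how the *minimizers* behave, over all measurable drifts within a bounded distance of the exact one. With $N$ steps, the optimal value of a trajectory-level objective is in general of order $N^{-1}$, yet its minimizers have squared drift error $O(N^{-2})$. For subtrajectory balance with blocks of $k$ steps, the squared error is of exact order $k^{-2}$ outside degenerate cases. In particular, minimizers of detailed balance do not converge to the exact drift. A variant with two successors per state recovers the rate $N^{-2}$. As a consequence, KL training with $O(\sqrt M)$ random steps reaches the optimal order of the ELBO gap for inference with $M$ steps.

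## 1 Introduction

Suppose that we want samples from a density $p_{\rm target}=e^{-\mathcal E}/Z$ on $\mathbb R^d$ that is known only through its energy $\mathcal E$. A diffusion sampler learns the drift of a stochastic differential equation (SDE) whose law should agree with that of a noising process run backward from the target (Zhang & Chen, 2022; Richter & Berner, 2024; Vargas et al., 2024).

Training takes place on a time grid, where both processes become Markov chains. *Global* objectives compare whole trajectories. They include the KL divergence, trajectory balance (TB; Malkin et al., 2022) and the log-variance loss (LV; Nüsken & Richter, 2021). *Local* objectives compare short pieces. They include detailed balance (DB; Bengio et al., 2023) and subtrajectory balance (SubTB; Madan et al., 2023).

Berner et al. (2026) connected the two pictures. They proved that TB and LV converge as the grid is refined (their Props. 3.2–3.3). They also showed that the two leading orders of the DB discrepancy encode Nelson's identity and the Fokker–Planck equation (their Props. 3.4–3.5). In experiments, they found that 10 random training steps can serve for inference with 100 steps. Their theorems hold the drifts fixed, and the global ones are stated without a rate, for forward SDEs with bounded drifts. Training, however, selects a different drift on each grid.

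Two other lines of work come closest to this question. For PDE solvers, Park & Tu (2025) found a Hessian term in the limit of one-step Euler losses, so that the exact solution need not minimize them. Their expansions concern a fixed smooth model. A posteriori estimates bound the error of a model by its loss (Han & Long, 2020; Hu et al., 2026). They cannot give a squared error below order $N^{-1}$ here, because the loss itself does not fall below that order. Appendix A discusses further work.

Our contributions are the following.

1. Global objectives converge at the sharp rate $N^{-1}$, for forward–backward pairs with unbounded drifts (Props. 3.1 and 3.4).
2. Their minimizers have squared drift error $O(N^{-2})$, with no smoothness required of the learned drift. This rate is sharp, and a time-local objective also achieves it (Theorems 3.3 and 3.5).
3. Minimizers of SubTB with $k$-step blocks have squared error $\Theta(k^{-2})$, uniformly in $N$, under a nondegeneracy condition. For gradient noising drifts, we characterize exactly when DB is consistent (Theorem 3.5).
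4. Coarse random training grids transfer to fine inference grids according to a square-root law (Theorem 4.1).

## 2 Measure transport on a grid and in continuous time

### 2.1 Discrete-time setting: Policies and objectives

Fix $0=t_0<\dots<t_N=1$, and put $h_n=t_{n+1}-t_n$ and $h=\max_n h_n$. Forward kernels $\overrightarrow\pi_n$ started from $p_{\rm prior}$ define a law $\widehat{\mathbb P}$ for $(X_0,\dots,X_N)$. Backward kernels $\overleftarrow\pi_n$ started from $p_{\rm target}$ define a law $\widehat{\mathbb Q}$.

Let $u(x,t)$ be an unnormalized log-density estimate with
$$u(\cdot,1)=\log p_{\rm target},\qquad u(\cdot,0)=\log p_{\rm prior}-c_Z. \tag{1}$$
The learned scalar $c_Z$ absorbs the unknown $\log Z$. The discrepancy at step $n$ is
$$\Delta_n=u(X_n,t_n)-u(X_{n+1},t_{n+1})+\log\frac{\overrightarrow\pi_n(X_{n+1}\mid X_n)}{\overleftarrow\pi_n(X_n\mid X_{n+1})}.$$
Thus $\sum_n\Delta_n=\log(d\widehat{\mathbb P}/d\widehat{\mathbb Q})-c_Z$.

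**Global objectives.** Given a reference chain $\widehat{\mathbb W}$, set
$$\mathcal L_{\rm KL}=D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q}),\qquad \mathcal L_{\rm TB}=\mathbb E_{\widehat{\mathbb W}}\Big(\sum_n\Delta_n\Big)^2,\qquad \mathcal L_{\rm LV}=\min_{c_Z}\mathcal L_{\rm TB}.$$
The first is also the *ELBO gap*, the difference between $\log Z$ and the evidence lower bound.

**Local objectives.** Partition the steps into consecutive blocks $I$, of duration $|I|=\sum_{n\in I}h_n$. A subscript $I$ denotes a sum over $n\in I$. Define
$$\mathcal L_{\rm Sub}=\sum_I\frac{\mathbb E_{\widehat{\mathbb W}}\Delta_I^2}{|I|},\qquad H=\max_I|I|,\qquad \kappa=\max_I\max_{n\in I}\frac{h_n}{|I|}.$$
A single block gives TB, with $\kappa=h$. Blocks of one step give $\mathcal L_{\rm DB}$, with $\kappa=1$. Up to a common factor, these DB weights are the ones suggested by Berner et al., and they are constant on a uniform grid.

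We also study *paired* DB:
$$\mathcal L_{\rm PDB}=\sum_n\mathbb E_{\widehat{\mathbb W}}\Big[\Delta_n^2+h_n^{-1}\,\mathbb E[\Delta_n\mid X_n]^2\Big].$$
The squared conditional mean has an unbiased estimate: the product of the discrepancies of two independent successors of $X_n$. This is the double-sampling device of Baird (1995).

### 2.2 Continuous-time setting: Forward and reverse SDEs

Let $\mathbb P_\mu$ be the law of $dX_t=\mu\,dt+\sigma(t)\,dW_t$ with $X_0\sim p_{\rm prior}$. Let $\mathbb Q$ be the law of the reverse-time SDE $dX_t=b\,dt+\sigma(t)\,d\overleftarrow W_t$ with $X_1\sim p_{\rm target}$. The reference law is $\mathbb W=\mathbb P_\nu$. The functions $b$, $\nu$ and $\sigma$ are fixed.

We use two known facts. First, for smooth Lipschitz drifts,
$$\log\frac{d\mathbb P_\mu}{d\mathbb Q}=\log\frac{p_{\rm prior}(X_0)}{p_{\rm target}(X_1)}+\int_0^1\Big(\frac{|b|^2-|\mu|^2}{2\sigma^2}-\nabla\!\cdot b\Big)dt+\int_0^1\frac{\mu-b}{\sigma^2}\cdot dX_t \tag{2}$$
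(Richter & Berner, 2024, Prop. 2.3; see also Berner et al., 2026, §2.2).

Second, let $p_t$ be the marginal densities of $\mathbb Q$ and let $u^*(\cdot,t)=\log p_t$. Then $\mathbb Q$ is the law of the forward SDE started from $p_0$ with drift $\mu^*=b+\sigma^2\nabla u^*$ (Nelson, 1967). Its Fokker–Planck equation reads
$$\partial_tu^*+b\cdot\nabla u^*+\nabla\!\cdot b+\tfrac{\sigma^2}2\big(\operatorname{tr}\nabla^2u^*+|\nabla u^*|^2\big)=0. \tag{3}$$

### 2.3 From SDEs to the discrete learning problem

The Euler–Maruyama kernels are
$$\overrightarrow\pi_n(\cdot\mid x)=\mathcal N\big(x+h_n\mu(x,t_n),\ \sigma(t_n)^2h_nI_d\big),$$
$$\overleftarrow\pi_n(\cdot\mid y)=\mathcal N\big(y-h_nb(y,t_{n+1}),\ \sigma(t_{n+1})^2h_nI_d\big).$$
They define $\widehat{\mathbb P}_\mu$, $\widehat{\mathbb Q}$ and $\widehat{\mathbb W}=\widehat{\mathbb P}_\nu$.

Our assumptions are stated in §B.1. Assumption (A1) concerns smoothness of the fixed data. Assumption (A2) says that a smooth exact solution $\theta^*=(\mu^*,u^*)$ exists and that $\nu-\mu^*$ is bounded.

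Fix any $B>0$. Let $\mathcal F$ be the set of all Borel pairs $\theta=(\mu,u)$ that satisfy (1) and
$$|\delta|\le B,\qquad \delta:=(\mu-\mu^*)/\sigma .$$
An *$\epsilon$-minimizer* is an element of $\mathcal F$ whose loss is within $\epsilon$ of the infimum over $\mathcal F$. With $G=\sum_nh_n|\delta(X_n,t_n)|^2$, we measure the drift error by
$$\|\delta\|_{\mathbb W}^2=\mathbb E_{\widehat{\mathbb W}}G,\qquad \|\delta\|_{\mathbb P}^2=\mathbb E_{\widehat{\mathbb P}_\mu}G=2D_{\rm KL}(\widehat{\mathbb P}_\mu,\widehat{\mathbb P}_{\mu^*}).$$

The grid and the blocks may be random. Losses and squared errors are then averaged over them, and $h,H,\kappa$ denote deterministic upper bounds.

## 3 Rates of convergence

Throughout, $h$ is below a threshold that depends only on the problem. Constants $c,C>0$ do not depend on the grid, the blocks, or the element of $\mathcal F$. All proofs are in §B.2.

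### 3.1 Objectives at a fixed drift

**Global objectives: Convergence is of first order.** A *tame* function is smooth, with all derivatives polynomially bounded. A *tame drift* also has a bounded Jacobian in $x$.

**Proposition 3.1 (Rate for functionals).** *Assume (A1). Let $\mu$ be a tame drift and let $f:\mathbb R\to\mathbb R$ be tame. Then*
$$\Big|\mathbb E_{\widehat{\mathbb W}}f\Big(\log\frac{d\widehat{\mathbb P}_\mu}{d\widehat{\mathbb Q}}\Big)-\mathbb E_{\mathbb W}f\Big(\log\frac{d\mathbb P_\mu}{d\mathbb Q}\Big)\Big|\le C_{\mu,f}\sum_nh_n^2\le C_{\mu,f}\,h .$$
*In particular, KL, TB and LV converge at rate $h$. The same holds if $\mathbb Q$ is given by a forward SDE with a tame drift and a tame initial log-density, discretized forward.*

**Local objectives: Squaring adds a term.** For tame $\theta$, put
$$\beta=\frac{\mu-b-\sigma^2\nabla u}{\sigma},\qquad S=\frac{\nabla b+\nabla b^\top}2+\frac{\sigma^2}2\nabla^2u+\frac{\sigma'}\sigma I_d,$$
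$$\alpha=-\partial_tu-\nu\cdot\nabla u-\frac{\sigma^2}2\operatorname{tr}\nabla^2u-\nabla\!\cdot b+\frac{|\nu-b|^2-|\nu-\mu|^2}{2\sigma^2}.$$
Nelson's identity is $\beta=0$. When it holds, $-\alpha$ is the left side of (3) evaluated at $u$. For matrices, $|\cdot|$ and the colon denote the Frobenius norm and inner product.

**Proposition 3.2 (Limits of local objectives).** *Assume (A1). For a fixed tame drift $\mu$ and tame $u$,*
$$\mathcal L_{\rm PDB}=\int_0^1\mathbb E_{\mathbb W}\big[|\beta|^2+\alpha^2\big]dt+O(h).$$
*If $\beta\equiv0$, then*
$$\mathcal L_{\rm DB}=\int_0^1\mathbb E_{\mathbb W}\big[\alpha^2+2|S|^2\big]dt+O(h).$$

The second formula is the sampler analogue of the expansion of Park & Tu (2025). Write $S^*$ for $S$ at $\theta^*$. For constant $\sigma$, it is the symmetrized Jacobian of the probability-flow velocity $b+\frac{\sigma^2}2\nabla u^*$.

### 3.2 Minimizers

From here on we assume (A1) and (A2).

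**Upper bounds: The drift converges faster than the loss.**

**Theorem 3.3 (Convergence of minimizers).** *Let $\theta\in\mathcal F$ satisfy $\mathcal L(\theta)\le\mathcal L(\theta^*)+\epsilon$ with $\epsilon\ge0$.*

*(a) For KL, $\ \|\delta\|_{\mathbb P}^2\le C(h^2+\epsilon)$.*

*(b) For SubTB with arbitrary blocks, $\ \|\delta\|_{\mathbb W}^2\le C(\kappa^2+\epsilon)$.*

*(c) For TB, LV and paired DB, $\ \|\delta\|_{\mathbb W}^2\le C(h^2+\epsilon)$.*

Every $\epsilon$-minimizer satisfies the hypothesis. For a parametric family inside $\mathcal F$, the number $\epsilon$ collects the approximation and optimization errors. The loss itself is a full order larger than $h^2$.

**Proposition 3.4 (Optimal values).** *On a fixed grid, both $\mathcal L_{\rm KL}(\theta^*)$ and $\inf_{\mathcal F}\mathcal L_{\rm KL}$ equal*
$$\sum_nh_n^2\,\mathbb E_{\mathbb Q}|S^*(X_{t_n},t_n)|^2+O(h^2).$$
*For TB and LV, the same holds with $2\,\mathbb E_{\mathbb W}$ in place of $\mathbb E_{\mathbb Q}$.*

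On the uniform grid, the best ELBO gap is therefore $\mathcal S/N+O(N^{-2})$, where
$$\mathcal S=\int_0^1\mathbb E_{\mathbb Q}|S^*|^2\,dt .$$
This also shows that the rate in Prop. 3.1 is sharp.

The reason for the extra order in Theorem 3.3 is Lemma B.2. It splits the discrepancy of $\theta^*$ into a small remainder and a main part that has mean zero given *either* endpoint of the step. The main part produces the leading term of the loss. It is orthogonal to every change of $u$, and to every change of the drift at other steps.

**Lower bounds: The block length determines the error.** Call the problem *nondegenerate* if some $\phi\in C_c^\infty(\mathbb R^d\times(0,1))$ satisfies
$$\Lambda(\phi):=\int_0^1\sigma^2\,\mathbb E_{\mathbb W}\big[S^*:\nabla^2\phi\big]dt\ne0 .$$

**Theorem 3.5 (Sharpness, and inconsistency of DB).**

*(a) For a nondegenerate problem, there are $c,C,\bar H>0$ with the following property. If every block consists of $k$ equal steps and $H\le\bar H$, then every $ck^{-2}$-minimizer of $\mathcal L_{\rm Sub}$ satisfies*
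$$ck^{-2}\le\|\delta\|_{\mathbb W}^2\le Ck^{-2}.$$
*Moreover, on every sufficiently fine grid, every $c$-minimizer of DB has ELBO gap at least $c$.*

*(b) Suppose that $b$ is a gradient field. Then the problem is nondegenerate if and only if $S^*\not\equiv0$. If $S^*\equiv0$, the target is the image of the prior under a map $x\mapsto\frac{\sigma(0)}{\sigma(1)}x+x_0$, and $\epsilon$-minimizers of DB satisfy $\|\delta\|_{\mathbb W}^2\le C(h+\epsilon)$.*

*(c) There is a one-dimensional Gaussian problem in which, on uniform grids, every $cN^{-2}$-minimizer of KL, TB or LV has squared drift error at least $cN^{-2}$, in the norms of Theorem 3.3.*

Part (a) is compatible with Prop. 3.4 of Berner et al. Their Fokker–Planck condition concerns the *mean* of the discrepancy, whereas DB penalizes its *square*. Paired DB penalizes each of their two conditions at its own scale.

**Exact bridge kernels.** The experiments of Berner et al. use the setting of Zhang & Chen (2022). There $\sigma$ is constant, $X_0=0$, and $\mathbb Q$ is a mixture of Brownian bridges ending in $p_{\rm target}$. The measure $\widehat{\mathbb Q}$ is its exact law on the grid. At the first step we set $\overleftarrow\pi_0=1$ and $u(\cdot,0)=-c_Z$.

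Let $\mathsf n_t$ be the density of $\mathcal N(0,\sigma^2tI_d)$, and put
$$V(x,t)=\log\mathbb E\big[(p_{\rm target}/\mathsf n_1)(x+\sigma W_{1-t})\big].$$
Then $p_t=\mathsf n_te^V$ and $\mu^*=\sigma^2\nabla V$.

**Proposition 3.6 (Brownian bridges).** *In this setting, replace (A1)–(A2) by the assumptions that $V$ is tame with bounded Hessian and that $\nu$ is a tame drift with $\nu-\mu^*$ bounded. Put $S^*=\frac{\sigma^2}2\nabla^2V$.*

*(a) Theorem 3.3(a) and the KL part of Prop. 3.4 hold.*

*(b) On uniform grids, Theorem 3.3(b,c) holds with $\kappa^2$ and $h^2$ multiplied by $\log N$.*

*(c) Unless $p_{\rm target}$ is a translate of $\mathsf n_1$, every $c$-minimizer of DB on a sufficiently fine uniform grid has drift error and ELBO gap at least $c$.*

## 4 Coarse training and fine inference

We now train on a possibly random grid of mesh at most $h$, and run the learned drift on the uniform grid with $M\ge1/h$ steps. Write $\operatorname{Gap}_M(\mu)$ for the resulting ELBO gap. By Prop. 3.4, every element of $\mathcal F$ has $\operatorname{Gap}_M\ge\mathcal S/M-CM^{-2}$.

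**Theorem 4.1 (Square-root law).** *Let $\theta$ satisfy the hypothesis of Theorem 3.3 on the training grid. Suppose that one of the following holds for some $K\ge1$:*

*(i) $\mathbb E\sum_nh_n\mathbf 1\{t_n=i/M\}\ge1/(KM)$ for all $0\le i<M$;*

*(ii) $|\delta(x,t)-\delta(x,s)|\le\sqrt K\,(1+|x|)\,|t-s|$ for all $x,s,t$.*

*Then KL training gives*
$$\operatorname{Gap}_M(\mu)\le\mathcal S/M+CK(h^2+\epsilon).$$
*For TB, LV and paired DB, the last term becomes $C_\vartheta K(h^2+\epsilon)^\vartheta$, for any $\vartheta\in(0,1)$. The KL statement under (i) also holds in the setting of Prop. 3.6.*

**A grid that satisfies (i).** Let $2\le m<M$ be powers of two. Split $\{0,\dots,M-1\}$ into consecutive cells: first $M/m-1$ cells of size $m$, then cells of sizes $m/2,m/4,\dots,1,1$. Choose one index uniformly and independently from each cell, add $0$ and $M$, and divide by $M$.

This grid has at most $M/m+\log_2m+1$ steps and mesh at most $2m/M$. An index in a cell of size $s$ is chosen with probability $1/s$. The next cell has size at least $s/2$, so the following step has mean length at least $s/(4M)$. The last index is always chosen, and its step has length $1/M$. Hence (i) holds with $K=4$.

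With $m\asymp\sqrt M$ and $\epsilon=O(1/M)$, KL training on $O(\sqrt M)$ steps thus gives a gap of $O(1/M)$. With $m=o(\sqrt M)$ and $\epsilon=o(1/M)$, it also attains the optimal constant $\mathcal S$.

**Why a condition is needed.** On a fixed grid with $N\le M/2$ steps, one may set $|\delta|=B$ at all other times without changing the training loss. Lemma B.4 then gives $\operatorname{Gap}_M\ge B^2/4-C/M$.

**Comparison with reported results.** We ran no experiments. For TB with the Langevin parametrization on the 25GMM target, Berner et al. (2026, Table 2) report these gaps:

| Training grid | Inference steps | ELBO gap |
|---|---|---|
| 10 random steps | 10 | 1.57 |
| 100 uniform steps | 100 | 0.16 |
| 10 random steps | 100 | 0.32 |
| 10 uniform steps | 100 | 5.30 |

The first two rows scale like $1/M$. The third has $N=\sqrt M$ and is within a factor of two of fine training, while the fixed coarse grid fails to transfer. They also report that DB stops improving as the training grid is refined. Their reference measures change during training, so our theorems do not apply literally, but these observations follow the predicted pattern.

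## 5 Conclusion

Objectives that encode the same continuous-time solution can have very different minimizers. The squared drift error is $O(N^{-2})$ for the global objectives and for paired DB. For nondegenerate problems, it is of order $k^{-2}$ for SubTB and of order one for DB.

The results concern population losses, a fixed noising process and, for off-policy objectives, a fixed reference measure. We have not tracked the dependence of constants on the dimension. The lower bound for DB concerns the drift and the ELBO gap, and it does not by itself bound the error of the terminal marginal. Learned noising processes and finite-sample errors, especially for paired DB, remain open.

## A Additional related work

**Bias of squared one-step residuals.** Jia & Zhou (2022) showed that mean-square temporal-difference learning minimizes a quadratic variation in the continuous-time limit. Park & Tu (2025) derived the Hessian bias of one-step backward SDE (BSDE) losses, with remainder $O(h^{1/2})$, and removed it by Heun integration. They studied intermediate block lengths experimentally. Zhao & Long (2026) exhibit a related bias by perturbing the exact solution, and Seo et al. (2026) debias BSDE losses with independent samples. The bias mechanism and double sampling are therefore known. Our contribution is the two-sided rate for all measurable near-minimizers, uniformly in the block length.

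**The loss at the exact drift.** Chen et al. (2026, Theorem 4.1) expand a forward–backward log-ratio at the exact score in terms of the Jacobian of the probability-flow velocity. The values at $\theta^*$ in Prop. 3.4 are close relatives of that result. What Prop. 3.4 adds is that no drift in $\mathcal F$ improves on them by more than $O(h^2)$. For diffusion models trained on data, Akhtar et al. (2026) obtain a forward path KL of order $N^{-2}$ by learning covariances. Our covariances are fixed.

**BSDE schemes.** Gobet & Labart (2007) give first-order error expansions for the backward Euler scheme. That scheme is defined by successive conditional expectations, whereas the objectives here couple all time steps.

**Random grids.** Randomized training grids appear in Zhang & Chen (2021). Fu et al. (2026) use a random shift of the sampling grid to handle scores that are only measurable.

## B Theory details

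### B.1 Assumptions and standard facts

A function of $(x,t)\in\mathbb R^d\times[0,1]$ is *tame* if it is $C^\infty$ and it and each of its partial derivatives are bounded by a polynomial in $|x|$.

**(A1)** The function $\sigma$ is smooth and positive on $[0,1]$, and $b,\nu$ are tame drifts. The prior and the target have tame log-densities and finite moments of all orders.

**(A2)** We have $p_0=p_{\rm prior}$, the function $u^*$ is tame with bounded Hessian in $x$, and $\nu-\mu^*$ is bounded.

The regularity required of $u^*$ holds if $b$ is affine in $x$ and the target is a finite Gaussian mixture with a common covariance. Indeed, $u^*$ is then a quadratic plus a log-sum-exp of affine functions. The same is true of $V$ in Prop. 3.6.

Put $B'=B+\sup|\nu-\mu^*|/\sigma$. We write $\|\cdot\|_q$ for the $L^q$ norm and $z_n$ for the standard Gaussian noise of step $n$. We use four standard facts.

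**(M) Moments.** All drifts in $\mathcal F$ satisfy a common linear growth bound. Hence each moment of $X_n$ is bounded uniformly in $n$, the grid and $\theta$.

**(W) Weak order one.** For a tame drift and a tame $g$, the expectations of $g$ at time $t_n$ under the chain and under the SDE differ by $O(h)$. The constant involves only finitely many derivative bounds of $g$ (Talay & Tubaro, 1990). The proof of Prop. 3.1, without the variable $y$, gives this on arbitrary grids. By Itô's formula, $t\mapsto\mathbb Eg(X_t,t)$ is Lipschitz, so its Riemann sums also have error $O(h)$.

**(H) Hellinger distance.** The distance $d_H=\|\sqrt p-\sqrt{p'}\|_{L^2(dx)}$ satisfies $d_H^2\le D_{\rm KL}$ in either order, and
$$|\mathbb E_pg-\mathbb E_{p'}g|\le d_H\big(\|g\|_{L^2(p)}+\|g\|_{L^2(p')}\big).$$

**(C) Change of measure.** For $0<\vartheta<1$,
$$\|\delta\|_{\mathbb P}^2\le C_\vartheta\|\delta\|_{\mathbb W}^{2\vartheta},\qquad \|\delta\|_{\mathbb W}^2\le C_\vartheta\|\delta\|_{\mathbb P}^{2\vartheta}.$$
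Indeed, integrating one step at a time bounds the $q$-th moment of either likelihood ratio by $e^{q(q-1)B'^2/2}$. Apply Hölder's inequality with $1/q=1-\vartheta$, and use $G\le B^2$. Jensen's inequality extends (C) to random grids.

### B.2 Proofs of results from the main text

The lemmas cited here are proved in §B.3.

**Proof of Proposition 3.1.** We follow the method of Talay & Tubaro. Take $u=(1-t)\log p_{\rm prior}+t\log p_{\rm target}$. The discrete log-ratio is $Y_N$, where $Y_n=\sum_{i<n}\Delta_i$. By (2) and Itô's formula for $u$, the continuous log-ratio under $\mathbb W$ is $\int_0^1\alpha\,dt+\int_0^1\beta\cdot dW$. Define
$$U(x,y,t)=\mathbb E_{\mathbb W}\Big[f\Big(y+\int_t^1\alpha\,ds+\int_t^1\beta\cdot dW\Big)\Bigm|X_t=x\Big].$$

The $x$-derivatives of the flow solve linear ODEs with the bounded coefficient $\nabla\nu$. Their forcing terms are polynomially bounded in the flow and its lower derivatives. Their moments therefore grow polynomially in $x$. By the Burkholder–Davis–Gundy (BDG) inequality, all $(x,y)$-derivatives of $U$ are polynomially bounded. The Kolmogorov equation
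$$\partial_tU+\nu\cdot\nabla_xU+\alpha\,\partial_yU+\tfrac{\sigma^2}2\operatorname{tr}\nabla_x^2U+\sigma\beta\cdot\nabla_x\partial_yU+\tfrac12|\beta|^2\partial_y^2U=0$$
extends this to time derivatives.

In the notation of Lemma B.1 with $m=\nu(x,t)$, the function
$$\tau\mapsto\mathbb E_zU\big(x+\tau^2\nu+\sigma\tau z,\ y+\Delta(\tau,z),\ t+\tau^2\big)$$
is even. Its $\tau^2$ coefficient is the left side of the Kolmogorov equation. It therefore differs from $U(x,y,t)$ by at most $\tau^4$ times a polynomial in $|x|+|y|$.

The variables $Y_n$ have bounded moments, since $Y_n$ is the martingale $\sum_{i<n}\sqrt{h_i}\,\beta\cdot z_i$ plus terms of size $O(h_i)$ in every $L^q$. Thus step $n$ changes $\mathbb EU(X_n,Y_n,t_n)$ by $O(h_n^2)$, and summing proves the bound. For the three objectives, use $f(y)=y$ and $f(y)=(y-c_Z)^2$, with $\nu=\mu$ for KL.

If $\mathbb Q$ is a forward SDE, the one-step log-ratio is exactly $\tau\beta\cdot z+\tau^2\alpha$, with the tame coefficients of Girsanov's formula. The same proof applies, with $Y_0$ the initial log-ratio. ∎

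**Proof of Proposition 3.2.** Insert the conditional moments from Lemma B.1 into the definitions, and apply (M) and (W). ∎

**Proof of Theorem 3.3.** On each grid, Lemma B.4 gives
$$\mathcal L_{\rm KL}(\theta)-\mathcal L_{\rm KL}(\theta^*)\ge\tfrac14\|\delta\|_{\mathbb P}^2-Ch^2. \tag{4}$$
Since $H\le1$, Lemma B.3 gives
$$\mathcal L_{\rm Sub}(\theta)-\mathcal L_{\rm Sub}(\theta^*)\ge a^2-C\kappa a\ge c\|\delta\|_{\mathbb W}^2-C\kappa^2. \tag{5}$$
It gives the same inequality for paired DB, with $h$ in place of $\kappa$. Averaging over the grid proves the claims for these objectives, and TB is the case of one block.

For LV, choose $c_Z$ optimally. Then $\mathcal L_{\rm TB}(\theta)=\mathcal L_{\rm LV}(\theta)$, while $\mathcal L_{\rm LV}(\theta^*)\le\mathcal L_{\rm TB}(\theta^*)$. So on each grid (5) also holds for LV with $\kappa=h$, and we may average as before. ∎

**Proof of Proposition 3.4.** By (4) and (5), each infimum is within $O(h^2)$ of the value at $\theta^*$. TB and LV have the same infimum. It therefore suffices to compute KL and TB at $\theta^*$. Write $\Delta_n^*$ for the discrepancy of $\theta^*$.

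*KL.* Let $\gamma_n(x)=\gamma(x,\mu^*(x,t_n),t_n,\sqrt{h_n})$, with $\gamma$ from Lemma B.1. By (W),
$$\mathcal L_{\rm KL}(\theta^*)=\sum_nh_n^2\,\mathbb E_{\mathbb Q}\gamma_n(X_{t_n})+O(h^2).$$
The $n$-th summand is the mean of $\Delta_n^*$ under the density $p_{t_n}(x)\overrightarrow\pi_n(y\mid x)$. Multiplying this density by $e^{-\Delta_n^*}$ gives the probability density $p_{t_{n+1}}(y)\overleftarrow\pi_n(x\mid y)$. Hence, under the first density,
$$\mathbb E\Delta_n^*=\mathbb E\big[e^{-\Delta_n^*}-1+\Delta_n^*\big]=\tfrac12\mathbb E(\Delta_n^*)^2+O\Big(\mathbb E\big[|\Delta_n^*|^3(1+e^{-\Delta_n^*})\big]\Big).$$

Under both densities, $x$ and $z=(y-x-h_n\mu^*(x,t_n))/(\sigma(t_n)\sqrt{h_n})$ have bounded moments. Lemma B.1 bounds $|\Delta_n^*|$ by $h_n$ times a polynomial in $|x|+|z|$, so the error term is $O(h_n^3)$. By the same lemma, the main term is $h_n^2\,\mathbb E_{\mathbb Q}|S^*|^2+O(h_n^3)$.

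*TB.* In Lemma B.2, $D_n$ is orthogonal to $D_i$ and $\rho_i$ for $i\ne n$. Therefore
$$\mathcal L_{\rm TB}(\theta^*)=\sum_n\|\Delta_n^*\|_2^2+\Big\|\sum_n\rho_n\Big\|_2^2-\sum_n\|\rho_n\|_2^2 .$$
The last two terms are $O(h^2)$ by (8) and (9). Lemma B.1 and (W) evaluate the first. ∎

**Proof of Theorem 3.5.** *(a)* The upper bound is Theorem 3.3(b) with $\kappa=1/k$.

For the lower bound, we first construct a competitor. Choose $\phi$ with $\Lambda=\Lambda(\phi)<0$. For small $\eta>0$, the pair
$$\theta_\eta=(\mu^*+\eta\sigma^2\nabla\phi,\ u^*+\eta\phi)$$
lies in $\mathcal F$ and has $\delta=\eta\sigma\nabla\phi$. In the expression (12) for $A_n$, the terms of order $\sqrt{h_n}$ cancel. Taylor's formula gives $\|A_n\|_2\le C\eta h_n$, and so $a\le C\eta$.

By the definition of $F_n$ and (10),
$$-\mathbb E[\nabla\phi\cdot F_n]=\sum_{i,j,l}\mathbb E\big[\partial_j\partial_l\phi\;J_{ji}S^*_{il}\big]=\mathbb E[S^*:\nabla^2\phi]+O(h_n).$$
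Since $h_n/|I|=1/k$, fact (W) gives $\Xi=\frac\eta k(\Lambda+O(h))$ in Lemma B.3. Hence
$$\mathcal L_{\rm Sub}(\theta_\eta)-\mathcal L_{\rm Sub}(\theta^*)\le C\eta^2+\frac\eta k\big(2\Lambda+C\sqrt H\big).$$
Take $\bar H$ small, and take $\eta=\eta_0/k$ with $\eta_0$ a small constant. The right side is then at most $-3c_1k^{-2}$, for some $c_1>0$ independent of $k$ and the grid.

Now let $\theta$ be any $c_1k^{-2}$-minimizer. Apply Lemma B.3 to $\theta$ and minimize $a^2-C\kappa\sqrt H\,a$ over $a$. This gives
$$-2c_1k^{-2}\ge\mathcal L_{\rm Sub}(\theta)-\mathcal L_{\rm Sub}(\theta^*)\ge-CHk^{-2}-Ck^{-1}\|\delta\|_{\mathbb W}. \tag{6}$$
For random grids, the second inequality is averaged using Jensen's inequality. If $C\bar H\le c_1$, we obtain $\|\delta\|_{\mathbb W}\ge c/k$.

For $k=1$, fact (C) gives $\|\delta\|_{\mathbb P}\ge c$. Then (4) and $\mathcal L_{\rm KL}(\theta^*)\ge0$ bound the ELBO gap from below.

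*(b)* Write $b=\nabla\Phi_b$, with the tame potential $\Phi_b(x,t)=\int_0^1b(sx,t)\cdot x\,ds$. Then $S^*=\nabla^2\Phi$ for
$$\Phi=\Phi_b+\tfrac{\sigma^2}2u^*+\tfrac{\sigma'}{2\sigma}|x|^2 .$$
Let $\phi_R=\omega(t)\chi(x/R)\Phi$, where $0\le\omega\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(\mathbb R^d)$ equals one near the origin. By dominated convergence,
$$\Lambda(\phi_R)\to\int_0^1\omega\sigma^2\,\mathbb E_{\mathbb W}|S^*|^2dt\qquad(R\to\infty).$$
The marginals of $\mathbb W$ have full support, because $\mathbb W$ is equivalent to $\mathbb Q$. If $S^*\not\equiv0$, the limit is therefore positive for a suitable $\omega$.

If $S^*\equiv0$, then $\Lambda\equiv0$, and the velocity $v=b+\frac{\sigma^2}2\nabla u^*$ has the form $-\frac{\sigma'}\sigma x+v_0(t)$. By (3), $\partial_tp+\nabla\cdot(pv)=0$. So the flow of $v$, which has the stated form, carries the prior to the target.

In this case Lemma B.1 also gives $\|\Delta_n^*\|_2\le Ch_n^{3/2}$, so $\mathcal L_{\rm DB}(\theta^*)\le Ch$. By Lemma B.3 and the triangle inequality,
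$$\|\delta\|_{\mathbb W}^2\le Ca^2\le C\big(\mathcal L_{\rm DB}(\theta)+\mathcal L_{\rm DB}(\theta^*)\big)\le C(h+\epsilon).$$

*(c)* Take $\sigma^2=2$ and $p_t=\mathcal N(t^2/2,1)$. With $\xi=x-t^2/2$, let $b=t+\xi$ and $\nu=\mu^*=t-\xi$. The residuals of the forward and backward kernels are
$$\xi_{n+1}-(1-h)\xi_n+h^2/2\qquad\text{and}\qquad\xi_n-(1-h)\xi_{n+1}+h^2/2 .$$
Subtracting their squares shows that the discrepancies telescope:
$$L^*:=\sum_n\Delta_n^*=\tfrac h4\big(P(\xi_N)-P(\xi_0)\big),\qquad P(\xi)=\xi^2-(2-h)\xi .$$

Under $\widehat{\mathbb P}_{\mu^*}$ we have $\mathbb E\xi_N\le0$, so $\mathbb EP'(\xi_N)\le-1$. Put $w=\sqrt2\,(1-(1-h)^N)\in[\frac12,\sqrt2]$, and consider the constant perturbation $\delta\equiv\eta>0$.

- It shifts $\xi_N$ by $w\eta$. So it changes KL by $\frac12\eta^2+\frac h4\big(w\eta\,\mathbb EP'(\xi_N)+w^2\eta^2\big)$.
- Under $\widehat{\mathbb W}$, it adds $\eta\sum_n\sqrt h\,z_n$ and a constant to the log-ratio. The covariance of $\sum_n\sqrt h\,z_n$ with $\xi_N$ is $w$. By Gaussian integration by parts, LV changes by $\eta^2+\frac h2w\eta\,\mathbb EP'(\xi_N)$.

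Both changes are at most $\eta^2-hw\eta/4$. At $\eta=hw/8$, this is at most $-h^2/256$.

Conversely, any $\theta\in\mathcal F$ lowers KL by at most $Ch\|\delta\|_{\mathbb P}$, by Lemma B.4. It lowers LV by at most $2\|L^*\|_2\|\sum_n\ell_n\|_2\le Ch\|\delta\|_{\mathbb W}$, with $\ell_n$ from (12). So every $h^2/512$-minimizer has drift error at least $ch$. Finally, an $\epsilon$-minimizer of TB is an $\epsilon$-minimizer of LV. ∎

**Proof of Proposition 3.6.** *(a)* For $n\ge1$, the bridge kernel satisfies
$$\mathsf n_{t_n}(x)\,\mathcal N(y;x,\sigma^2h_nI_d)=\mathsf n_{t_{n+1}}(y)\,\overleftarrow\pi_n(x\mid y).$$
Also $V(0,0)=0$. Hence, for every $n\ge0$,
$$\Delta_n^*=V(x,t_n)-V(y,t_{n+1})+\nabla V(x,t_n)\cdot(y-x)-\tfrac12h_n\sigma^2|\nabla V(x,t_n)|^2 .$$
This expression has the smoothness and the symmetry used in Lemma B.1. Since $\partial_tV+\frac{\sigma^2}2(\operatorname{tr}\nabla^2V+|\nabla V|^2)=0$, its expansion has $\beta=0$, $\alpha_m=0$ and $S=S^*$. Thus Lemma B.1 holds at $\theta^*$.

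The proofs of Lemmas B.4 and B.5, and of the KL statements, now apply unchanged. In the proof of Prop. 3.4, the second density is the law of $(X_{t_n},X_{t_{n+1}})$ under $\mathbb Q$.

*(b)* Only the score bound in Lemma B.2 changes. Gaussian integration by parts gives a second formula for the score, $s_{n+1}=-\mathbb E[z_n\mid X_{n+1}]/(\sigma\sqrt h)$. We average the two formulas, as in Blachman (1965):
$$t_{n+1}s_{n+1}=\mathbb E\big[t_n\,\mathcal D1(X_n)-\sqrt h\,z_n/\sigma\bigm|X_{n+1}\big].$$
The first term is absent for $n=0$.

For a random vector $Y$ independent of $z$, expanding the fourth power gives $\|Y+rz\|_4^2\le\|Y\|_4^2+(d+2)r^2$. So $v_n=t_n^2\|s_n\|_4^2$ satisfies $v_{n+1}\le(1+Ch)v_n+Ch$ with $v_0=0$. It follows that $\|s_n\|_4\le Ct_n^{-1/2}$.

Set $F_0=0$ and $D_0=0$. Lemma B.2 then holds with
$$\|F_n\|_2\le Ct_{n+1}^{-1/2},\qquad\|\rho_n\|_2\le Ch^{3/2}t_{n+1}^{-1/2},$$
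and with the same bound on $\mathbb E[\rho_n\mid X_n]$. In particular, $\|\rho_I\|_2^2\le Ch^2\sum_{n\in I}h/t_{n+1}$.

Put $\lambda=\sum_nh/t_{n+1}\le1+\log N$. By Cauchy–Schwarz, the bounds on $\Xi$ and on the remainders in Lemma B.3 gain a factor $\sqrt\lambda$. The inequality $\|\delta\|_{\mathbb W}\le Ca$ is unchanged. This proves (b).

*(c)* If the target is not a translate of $\mathsf n_1$, then $V(\cdot,1)$ is not affine. The argument for Theorem 3.5(b), with $\Phi=\frac{\sigma^2}2V$, gives nondegeneracy. Since $h\lambda\to0$, the competitor $\theta_\eta$ still lowers DB by a constant.

For any $\theta\in\mathcal F$, Hölder's inequality and $|\delta|\le B$ give
$$|\Xi|\le C\Big(\sum_nh\,t_{n+1}^{-3/4}\Big)^{2/3}\Big(\sum_nh\|\delta(X_n,t_n)\|_2^3\Big)^{1/3}\le C\|\delta\|_{\mathbb W}^{2/3}.$$
So (6) becomes $2c_1\le Ch\lambda+C\|\delta\|_{\mathbb W}^{2/3}$. We conclude as before. ∎

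**Proof of Theorem 4.1.** Let $r=h^2+\epsilon$ for KL, and let $r=(h^2+\epsilon)^\vartheta$ otherwise. Put $e(t)=\mathbb E_{\mathbb Q}|\delta(X_t,t)|^2$. Theorem 3.3, fact (C) and Lemma B.5 give $\mathbb E\sum_nh_ne(t_n)\le Cr$. We claim that
$$\frac1M\sum_{i<M}e(i/M)\le CKr. \tag{7}$$

Under (i), this is immediate. Under (ii), note that $\sqrt{e(t)}=\|\delta(\cdot,t)\sqrt{p_t}\|_{L^2(dx)}$ and
$$\|\partial_t\sqrt{p_t}\|_{L^2(dx)}=\tfrac12\|\partial_tu^*\|_{L^2(p_t)}\le C .$$
So $\sqrt e$ is $C\sqrt K$-Lipschitz. On every grid of mesh at most $h$, the quantity $(\sum_nh_ne(t_n))^{1/2}$ is therefore within $C\sqrt K\,h$ of $(\int_0^1e\,dt)^{1/2}$. Applying this to both grids proves (7).

On the inference grid, Lemma B.5 and (7) give $\|\delta\|_{\mathbb P}^2\le CKr$. Lemma B.4 then gives $\operatorname{Gap}_M(\mu)\le\operatorname{Gap}_M(\mu^*)+CKr$, and Prop. 3.4 completes the proof. The KL argument under (i) uses only results that also hold for bridges. ∎

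### B.3 Technical lemmas

The grid is fixed in this section.

**Lemma B.1 (One-step expansion).** *Let $\mu$ be a tame drift and let $u$ be tame. For $m,z\in\mathbb R^d$, let $\Delta(\tau,z)$ be the discrepancy of the step from $(x,t)$ to*
$$(y,t')=(x+\tau^2m+\sigma(t)\tau z,\ t+\tau^2).$$
*Let $\alpha_m$ be $\alpha$ with $m$ in place of $\nu$. Then, with $z$ standard Gaussian in the expectations,*
$$\Delta=\tau\,\beta\cdot z+\tau^2\big(\alpha_m-S:(zz^\top-I_d)\big)+O(\tau^3),$$
$$\mathbb E_z\Delta=\tau^2\alpha_m+\tau^4\gamma(x,m,t,\tau),\qquad \mathbb E_z\Delta^2=\tau^2|\beta|^2+O(\tau^4).$$
*If $\beta(x,t)=0$, then $\mathbb E_z\Delta^2=\tau^4(\alpha_m^2+2|S|^2)+O(\tau^6)$.*

*The implied constants, $\gamma$, and the $(x,m)$-derivatives of $\gamma$ are polynomially bounded in $(x,m,z)$, uniformly in $t$ and $\tau$. At $\theta^*$, we have $\beta=0$ and $\alpha_m=0$ for every $m$.*

*Proof.* With $\sigma=\sigma(t)$, the Gaussian densities give
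$$\Delta=u(x,t)-u(y,t')-\frac{|\sigma z+\tau(m-\mu(x,t))|^2}{2\sigma^2}+\frac{|\sigma z+\tau(m-b(y,t'))|^2}{2\sigma(t')^2}+d\log\frac{\sigma(t')}{\sigma}.$$
This is smooth through $\tau=0$, where it vanishes, and its derivatives are polynomially bounded. The coefficient of $\tau$ is $\beta\cdot z$. The coefficient of $\tau^2$ is
$$-\partial_tu-m\cdot\nabla u-\tfrac{\sigma^2}2z^\top\nabla^2u\,z+\frac{|m-b|^2-|m-\mu|^2}{2\sigma^2}-z^\top\nabla b\,z-\frac{\sigma'}\sigma(|z|^2-d),$$
which equals $\alpha_m-S:(zz^\top-I_d)$.

Moreover, $\Delta(-\tau,-z)=\Delta(\tau,z)$. So $\mathbb E_z\Delta$ and $\mathbb E_z\Delta^2$ are even in $\tau$. The moment formulas follow from Taylor's theorem with integral remainder and from $\mathbb E\big(S:(zz^\top-I_d)\big)^2=2|S|^2$.

Finally, substitute $\mu=b+\sigma^2\nabla u^*$ into $\alpha_m$. The terms in $m$ cancel, and the rest vanishes by (3). ∎

**Lemma B.2 (Centering at both endpoints).** *Under $\widehat{\mathbb W}$, there are vectors $F_n=F_n(X_n)$ with $\|F_n\|_2\le C$ such that*
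$$D_n:=-h_n\,S^*(X_n,t_n):(z_nz_n^\top-I_d)-\sigma(t_n)h_n^{3/2}\,F_n\cdot z_n$$
*satisfies*
$$\mathbb E[D_n\mid X_0,\dots,X_n]=0=\mathbb E[D_n\mid X_{n+1},\dots,X_N].$$
*The remainder $\rho_n=\Delta_n^*-D_n$ satisfies*
$$\|\rho_n\|_2\le Ch_n^{3/2},\qquad\|\mathbb E[\rho_n\mid X_n]\|_2\le Ch_n^2, \tag{8}$$
$$\|\rho_I\|_2\le C\kappa|I|^{3/2}. \tag{9}$$

*Proof.* We first construct scores $s_n=s_n(X_n)$ with $\|s_n\|_4\le C$ such that
$$\mathbb E[\partial_jf(X_n)]=-\mathbb E[f(X_n)s_n^j] \tag{10}$$
for all tame $f$. For $n=0$, take $s_0=\nabla\log p_{\rm prior}$.

Given $s_n$, let $T(x)=x+h_n\nu(x,t_n)$, and let $J$ be the inverse of the matrix $(\partial_jT_i)_{ij}$. For small $h$, we have $J=I_d+O(h_n)$ uniformly in $x$, and $|\nabla J|$ is at most $h_n$ times a polynomial. For tame $\varphi$, define
$$\mathcal D_i\varphi=\sum_j\big(\varphi J_{ji}s_n^j+\partial_j(\varphi J_{ji})\big).$$
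Fix $\zeta\in\mathbb R^d$. Apply (10) to $x\mapsto\varphi J_{ji}\,f(T(x)+\zeta)$ and sum over $j$. The chain rule gives
$$\mathbb E\big[\varphi(X_n)\,(\partial_if)(T(X_n)+\zeta)\big]=-\mathbb E\big[f(T(X_n)+\zeta)\,\mathcal D_i\varphi(X_n)\big]. \tag{11}$$

We have $X_{n+1}=T(X_n)+\sigma\sqrt{h_n}\,z_n$, with $z_n$ independent of $X_n$. So (11) may be used conditionally on $z_n$. Taking $\varphi=1$ shows that $s_{n+1}^i=\mathbb E[\mathcal D_i1(X_n)\mid X_{n+1}]$ satisfies (10). By Jensen's inequality and (M),
$$\|s_{n+1}\|_4\le\|\mathcal D1\|_4\le(1+Ch_n)\|s_n\|_4+Ch_n .$$
Gronwall's inequality bounds the scores.

Now set $F_n^l=\sum_i\mathcal D_iS^*_{il}(\cdot,t_n)$. Then $\|F_n\|_2\le C$ by Hölder's inequality and (M). For $f\in C_c^\infty$, Gaussian integration by parts followed by (11) gives
$$\begin{aligned}\mathbb E\big[f(X_{n+1})\,S^*:(z_nz_n^\top-I_d)\big]&=\sigma\sqrt{h_n}\sum_{i,l}\mathbb E\big[S^*_{il}\,\partial_if(X_{n+1})\,z_n^l\big]\\&=-\sigma\sqrt{h_n}\,\mathbb E\big[f(X_{n+1})\,F_n\cdot z_n\big].\end{aligned}$$
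Hence $\mathbb E[D_n\mid X_{n+1}]=0$. Also $\mathbb E[D_n\mid X_n]=0$, because $z_n$ is standard Gaussian and independent of $X_n$. Since $D_n$ is a function of $(X_n,X_{n+1})$, the Markov property gives both centering identities.

Lemma B.1 gives (8). Splitting $\rho_I$ into martingale differences and conditional means gives
$$\|\rho_I\|_2\le C\Big(\sum_{n\in I}h_n^3\Big)^{1/2}+C\sum_{n\in I}h_n^2 .$$
Now (9) follows from $h_n\le\kappa|I|$ and $|I|\le1$. ∎

**Lemma B.3 (Excess of the squared objectives).** *Let $\theta\in\mathcal F$ have finite loss, for SubTB or for paired DB. Put $A_n=\Delta_n-\Delta_n^*$ and $\delta_n=\delta(X_n,t_n)$. Let $a^2$ be the same objective with $A_n$ in place of $\Delta_n$. Then $\|\delta\|_{\mathbb W}\le Ca$.*

*For SubTB,*
$$\big|\mathcal L_{\rm Sub}(\theta)-\mathcal L_{\rm Sub}(\theta^*)-a^2-2\Xi\big|\le C\kappa\sqrt H\,a,$$
*where*
$$\Xi=-\sum_I\sum_{n\in I}\frac{\sigma(t_n)h_n^2}{|I|}\,\mathbb E[\delta_n\cdot F_n],\qquad|\Xi|\le C\kappa\|\delta\|_{\mathbb W}.$$

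*For paired DB, $\ |\mathcal L_{\rm PDB}(\theta)-\mathcal L_{\rm PDB}(\theta^*)-a^2|\le Cha$.*

*Proof.* Let $\psi=u-u^*$. Comparing the two forward kernels under $\widehat{\mathbb W}$ gives
$$A_n=\psi(X_n,t_n)-\psi(X_{n+1},t_{n+1})+\ell_n,\qquad\ell_n=\sqrt{h_n}\,\delta_n\cdot z_n+h_ng_n. \tag{12}$$
Here $g_n=\delta_n\cdot(\nu-\mu^*)/\sigma-|\delta_n|^2/2$ is a function of $X_n$, and $|g_n|\le B'|\delta_n|$.

For paired DB, regard each step as a block. All $A_I$ and $\ell_n$ lie in $L^2$, and $\psi(\cdot,1)=0$. By backward induction, $\psi(X_n,t_n)\in L^2$ at every block endpoint.

*Coercivity.* We use a discrete form of the usual a priori estimate for BSDEs (El Karoui et al., 1997). Let $Y_n=-c_Z+\sum_{i<n}\ell_i$, so that $Y_N=\sum_IA_I$. Then
$$\mathbb EY_{n+1}^2=\mathbb E(Y_n+h_ng_n)^2+h_n\mathbb E|\delta_n|^2\ge(1-2B'^2h_n)\,\mathbb EY_n^2+\tfrac12h_n\mathbb E|\delta_n|^2 .$$
If $4B'^2h\le1$, iterating gives $\mathbb EY_N^2\ge\frac12e^{-4B'^2}\|\delta\|_{\mathbb W}^2$.

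For SubTB, Cauchy–Schwarz and $\sum_I|I|=1$ give $\|Y_N\|_2\le\sum_I\|A_I\|_2\le a$. For paired DB, write $\bar A_n=\mathbb E[A_n\mid X_n]$. The martingale decomposition gives
$$\|Y_N\|_2\le\Big(\sum_n\|A_n\|_2^2\Big)^{1/2}+\sum_n\|\bar A_n\|_2\le\sqrt2\,a .$$
In both cases, $\|\delta\|_{\mathbb W}\le Ca$.

*Cross terms.* Expanding the square,
$$\mathcal L_{\rm Sub}(\theta)-\mathcal L_{\rm Sub}(\theta^*)=a^2+2\sum_I|I|^{-1}\mathbb E\big[A_I(D_I+\rho_I)\big].$$
The variable $A_I$ consists of two endpoint values of $\psi$ and the terms $\ell_i$ with $i\in I$. Fix $n\in I$. Each of these terms other than $\ell_n$ is a function either of $(X_0,\dots,X_n)$ or of $(X_{n+1},\dots,X_N)$. By Lemma B.2, it is orthogonal to $D_n$. Since odd Gaussian moments vanish,
$$\mathbb E[A_ID_n]=\mathbb E[\ell_nD_n]=-\sigma(t_n)h_n^2\,\mathbb E[\delta_n\cdot F_n].$$
This identifies $\Xi$, and $|\Xi|\le C\kappa\sum_nh_n\|\delta_n\|_2\le C\kappa\|\delta\|_{\mathbb W}$. By (9),
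$$\sum_I\frac{|\mathbb E[A_I\rho_I]|}{|I|}\le C\kappa\sum_I|I|^{1/2}\|A_I\|_2\le C\kappa a\Big(\sum_I|I|^2\Big)^{1/2}\le C\kappa\sqrt H\,a .$$

For paired DB, the same orthogonality and (8) bound the cross terms by
$$C\sum_n\Big(h_n^2\|\delta_n\|_2+h_n^{3/2}\|A_n\|_2+h_n\|\bar A_n\|_2\Big)\le Ch\big(\|\delta\|_{\mathbb W}+a\big)\le Cha .\qquad∎$$

**Lemma B.4 (Excess of the KL objective).** *For all $\theta\in\mathcal F$,*
$$\big|\mathcal L_{\rm KL}(\theta)-\mathcal L_{\rm KL}(\theta^*)-\tfrac12\|\delta\|_{\mathbb P}^2\big|\le Ch\|\delta\|_{\mathbb P}.$$

*Proof.* Factoring the likelihood ratio through $\widehat{\mathbb P}_{\mu^*}$ gives
$$\mathcal L_{\rm KL}(\theta)=\tfrac12\|\delta\|_{\mathbb P}^2+\mathbb E_{\widehat{\mathbb P}_\mu}\sum_n\Delta_n^* .$$
Apply Lemma B.1 at $\theta^*$, with $m=\mu(X_n,t_n)$. This needs no regularity of $\mu$, and gives
$$\mathbb E_{\widehat{\mathbb P}_\mu}[\Delta_n^*\mid X_n]=h_n^2\,\gamma\big(X_n,\mu(X_n,t_n),t_n,\sqrt{h_n}\big).$$
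By the bound on $\nabla_m\gamma$, fact (M) and Cauchy–Schwarz, replacing $\mu$ by $\mu^*$ inside $\gamma$ changes the expected sum by at most $Ch\|\delta\|_{\mathbb P}$.

The resulting sum is $\Gamma=\sum_nh_n^2\,\gamma(X_n,\mu^*(X_n,t_n),t_n,\sqrt{h_n})$. It has $L^2$ norm at most $Ch$ under both $\widehat{\mathbb P}_\mu$ and $\widehat{\mathbb P}_{\mu^*}$. By (H), its two means differ by at most $Ch\|\delta\|_{\mathbb P}$. Its mean under $\widehat{\mathbb P}_{\mu^*}$ is $\mathcal L_{\rm KL}(\theta^*)$. ∎

**Lemma B.5 (Comparison with the exact marginals).** *For $\theta\in\mathcal F$, let $\mathbb E_{\mathbb Q}G=\sum_nh_n\mathbb E_{\mathbb Q}|\delta(X_{t_n},t_n)|^2$. Then*
$$\mathbb E_{\mathbb Q}G\le C\big(\|\delta\|_{\mathbb P}^2+h^2\big),\qquad\|\delta\|_{\mathbb P}^2\le C\big(\mathbb E_{\mathbb Q}G+h^2\big).$$

*Proof.* Let $x_1^2$ and $x_2^2$ be the means of $G$ under $\widehat{\mathbb P}_\mu$ and $\widehat{\mathbb P}_{\mu^*}$, with $x_1,x_2\ge0$. They are twice the KL divergences between these laws, in the two orders. Since $G\le B^2$, the triangle inequality in $L^2(dx)$ and (H) give
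$$|x_1-x_2|\le B\,d_H\le B\min(x_1,x_2).$$
So $x_1$ and $x_2$ are comparable. It remains to compare $\widehat{\mathbb P}_{\mu^*}$ with $\mathbb Q$.

Suppose that $L=\log(dP/dP')$ satisfies $\mathbb E_PL^4\le Ch^2$. Splitting on $\{L\le1\}$ and using Markov's inequality gives
$$\mathbb E_PG\le3\,\mathbb E_{P'}G+CB^2h^2 .$$
We apply this in both directions to two pairs. Let $\widetilde{\mathbb P}$ be the law of the process with $X_0\sim p_{\rm prior}$ and
$$dX_t=\mu^*(X_{t_n},t_n)\,dt+\sigma(t)\,dW_t\qquad\text{on }[t_n,t_{n+1}).$$

*The pair $\widehat{\mathbb P}_{\mu^*},\widetilde{\mathbb P}$ on the grid.* The kernels have equal means, and their variances have ratio $1+O(h_n)$. Under either law, $L$ is a sum of independent terms $O(h_n)(|z_n|^2-d)+O(h_n^2)$ with deterministic coefficients. Hence $\mathbb EL^4\le Ch^2$.

*The pair $\widetilde{\mathbb P},\mathbb Q$.* Both drifts have linear growth, so Girsanov's theorem applies. Under either law, the drift difference $\mu^*(X_t,t)-\mu^*(X_{t_n},t_n)$ has $L^8$ norm $O(\sqrt h)$. The BDG inequality gives $\mathbb EL^4\le Ch^2$. ∎
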